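\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[margin=2.8cm]{geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lf}{\tilde{F}}
\newcommand{\LPri}{\tilde{\mu}}
\newcommand{\LBay}{\tilde{r}^*}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{The Minimax Regret of Forecast Aggregation in Partial Evidence Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ Bayesian experts sees a subset of a collection of conditionally independent signals and forecasts a binary event. An aggregator, who knows neither the subsets nor the signal distributions, combines the forecasts over $T$ periods. His logarithmic loss is compared with that of the posterior given all the signals. Babichenko and Garber bounded the regret by $\tilde O(n\sigma^{-1}\sqrt T)$, where $\sigma$ is the least singular value of the evidence matrix and can be exponentially small in $n$.

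We determine the minimax regret up to absolute constant factors, for all $n\ge3$ and all $T$, with no assumption on $\sigma$. In a static environment with an unknown prior it is $\Theta(\min\{n\ln(1+T/n),\,n^2+\ln T\})$. In a dynamic environment with known priors it is $\Theta(\min\{T,n^2\})$, so it stays bounded as $T$ grows. We also determine, for every evidence matrix, whether the regret is bounded, logarithmic or linear in $T$. The main tool is an algorithm for online logistic regression with i.i.d.\ data in dimension $d$ whose expected regret is $O(d\ln(1+T/d))$, with no restriction on the features or on the comparator.
\end{abstract}

\section{Introduction}

How much does an aggregator lose, in total, because he does not know what evidence lies behind the forecasts he receives? \citet{BG} posed this as a learning problem and found conditions under which the loss per period tends to zero. We look for the exact rate. Three points need to be settled first:
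\begin{itemize}
\item[(a)] What is hidden from the aggregator?
\item[(b)] With whom is he compared?
\item[(c)] What counts as an exact rate?
\end{itemize}

\noindent\textbf{What is hidden from the aggregator?}
The experts start from a common prior on a binary state, observe some evidence, and announce their posteriors. The aggregator hears the announcements, issues a forecast of his own, and is then shown the state. He never sees the evidence and is not told how it is distributed. Following \citet{BG}, we call him \emph{prior-aware} if he is told the prior and \emph{prior-ignorant} otherwise.

\medskip\noindent\textbf{With whom is he compared?}
The benchmark is a Bayesian who sees all the evidence and knows its distribution. The \emph{regret} is the expected amount by which the aggregator's total logarithmic loss exceeds that of the benchmark.

\medskip\noindent\textbf{What counts as an exact rate?}
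We ask for upper and lower bounds whose ratio is an absolute constant, for every number $n$ of experts and every horizon $T$.

\subsection{Partial evidence environment}
The evidence consists of $m$ signals that are independent given the state. A matrix $A\in\{0,1\}^{n\times m}$ records which expert sees which signal, and it is the same in all periods. The prior and the signal distributions are fixed in a \emph{static} environment and may change arbitrarily in a \emph{dynamic} one.

For injective $A$ with least singular value at least $\sigma$, the two main theorems of \citet{BG} give regret $\tilde O(n\sigma^{-1}\sqrt T)$. One concerns a prior-ignorant aggregator in a static environment, and the other a prior-aware aggregator in a dynamic environment. They also show that learning fails when the all-ones vector $\one_m$ is outside the linear span of the rows of $A$. We call $A$ \emph{spanning} if $\one_m$ is in that span, and \emph{affinely spanning} if it is in the affine hull of the rows. Every injective matrix is spanning.

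\subsection{Summary of Results}
Table~\ref{tb:rates} gives the minimax regret over all spanning matrices (Theorems~\ref{th:stat} and~\ref{th:dyn}). The lower bounds use injective matrices only, so the same rates hold for the class studied by \citet{BG}. The algorithms need no bound on $\sigma$, on $m$, or on the distance of the priors and forecasts from $0$ and $1$.

The rates separate the two environments. To bring the average regret below a small constant, a prior-aware aggregator needs $\Theta(n)$ periods in a static environment and $\Theta(n^2)$ periods in a dynamic one.

\begin{table}[ht]
\centering
\caption{Minimax regret, up to absolute constant factors, for $n\ge3$ and $T\ge1$. The impossibility of learning in the bottom right cell is due to \citet{BG}.}\label{tb:rates}
\medskip
\begin{tabular}{lcc}
\toprule
 & prior-aware & prior-ignorant\\
\midrule
static & $\min\{n\ln(1+T/n),\ n^2\}$ & $\min\{n\ln(1+T/n),\ n^2+\ln T\}$\\
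dynamic & $\min\{T,\ n^2\}$ & $T$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tb:fixed} describes each matrix separately. Its upper bounds are attained without knowledge of $A$, and its lower bounds hold even when $A$ is known.

\begin{table}[ht]
\centering
\caption{Growth in $T$ of the worst-case regret for a fixed matrix. The last row is Proposition~1 of \citet{BG}.}\label{tb:fixed}
\medskip
\begin{tabular}{lccc}
\toprule
 & prior-aware & \multicolumn{2}{c}{prior-ignorant}\\
 & static or dynamic & static & dynamic\\
\midrule
affinely spanning & $O(1)$ & $O(1)$ & $O(1)$\\
spanning, but not affinely & $O(1)$ & $\Theta(\ln T)$ & $\Theta(T)$\\
not spanning & $\Theta(T)$ & $\Theta(T)$ & $\Theta(T)$\\
\bottomrule
\end{tabular}
\end{table}

These results concern regret and not running time. Our algorithms sum over exponentially many objects, whereas the gradient method of \citet{BG} is efficient. We do not know whether the rates in Table~\ref{tb:rates} can all be attained in polynomial time.

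\subsection{Techniques}
We start from an observation of \citet{BG}: in log-odds, the optimal forecast is a linear function of the experts' forecasts and the prior. Since $A$ has entries in $\{0,1\}$, the coefficient vector can be taken from a list of $2^{n^2}$ candidates. A Bayesian mixture over this list settles the dynamic upper bound.

The static upper bound requires more. It is a logistic regression problem in which the features have an unknown distribution and the coefficients may be exponentially large. We use a potential that involves no norm. Choose some past periods with linearly independent features, pin the model's predictions in those periods to uniformly random values, and maximize the likelihood of the remaining periods. The potential is the expected maximum, summed over all choices of periods. By log-concavity, the cost of period $t$ is controlled by the share of the potential in which period $t$ is pinned. At most $d$ periods are pinned at once in dimension $d$, so by symmetry this share is at most $d/t$ on average. The same accounting appears, for binary-valued classes, in the cube weights of \citet{WS}. What we add is the pinned likelihood and the inequality (Lemma~\ref{lem:step}) that makes the accounting work for real-valued predictions.

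For the lower bounds we build matrices that hide $\Theta(n)$ bits in each of $\Theta(n)$ coefficients, at geometrically spaced scales. Gaussian signals conceal each bit until it starts to affect the optimal forecast. The bits are then charged one at a time by the two-point method of Le Cam and Assouad \citep[see][]{Tsy}.

\subsection{Related Literature}\label{sec:rl}

\subsubsection{Forecast aggregation}
The product formula for conditionally independent evidence is classical \citep{Bordley}, and overlapping evidence was modelled by \citet{SPU}. The one-shot problem of an ignorant aggregator is studied by \citet{ABS} and, more recently, by \citet{CPT}.

We follow the repeated model of \citet{BG}, and our references to their statements use the arXiv version. That version leaves open the spanning matrices that are not injective. Our theorems cover them, but the extension is easy and we do not count it as a contribution. \citet{LC} study sample complexity under the square loss. For conditionally independent experts they show that $\tilde O(\varepsilon^{-2})$ samples suffice, whatever the number of experts. In that case there is no overlap to be learned. \citet{NR} learn the weights of a logarithmic pool of calibrated experts and compete with the best such pool. We know of no earlier lower bound for the learnable cases of the partial evidence model that grows with $n$.

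\subsubsection{Machine Learning}
Known results already improve on $\sqrt T$. Bayesian mixtures for logistic regression have regret $O(d\log(BT))$ against comparators of norm at most $B$, for bounded features \citep{KN,FKLMS}; see \citet{DCZ} for an efficient implementation. Substituting them for gradient descent in \citet{BG} leads to a bound of order $n\log(nT/\sigma)$. We regard this as the benchmark to beat, and compare with it in Remarks~\ref{rem:stat} and~\ref{rem:dyn}.

With adversarial features, some dependence on $B$ is unavoidable \citep{FKLMS}. \citet{QRZ} obtain $O(d\log T)$ with no such dependence when the features are known in advance, which is not the case here. Features drawn from an unknown distribution can be handled by sequential covers \citep{WHGS}. The work closest to our Lemma~\ref{lem:logistic} is \citet{WS}, who construct covers of logarithmic size $O(d\log T)$ for binary classes of VC dimension $d$. They also show that $1/T$-covers of a sigmoid class of pseudo-dimension one can require $\Omega(\log^2T)$ bits, and they list a dimension-only logarithmic bound for unrestricted logistic regression as open. Lemma~\ref{lem:logistic} gives such a bound when the feature--label pairs are i.i.d. It does not treat adversarial labels, which their framework allows.

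Mixtures over finitely many forecasters are standard \citep{CBL}. So is the fact that $0/1$ matrices can have exponentially large inverses \citep{AV}.

\section{Model}

An information structure $C$ is a joint distribution of a state $\omega\in\{0,1\}$ and signals $s=(s_1,\dots,s_m)$ that are independent given $\omega$. The signals take values in arbitrary measurable spaces.\footnote{Our lower bounds use Gaussian signals.} The prior is $\mu=\Pro(\omega=1)\in(0,1)$. Given $A\in\{0,1\}^{n\times m}$, the forecast of expert $i$ and the optimal forecast are
\[
F_i=\Pro\big(\omega=1\mid (s_j)_{j:A_{ij}=1}\big),\qquad r^*=\Pro(\omega=1\mid s).
\]
The loss of a forecast $r$ is $l(r,1)=-\ln r$ or $l(r,0)=-\ln(1-r)$.

An environment consists of $A$ and a sequence $(C_t)_t$. It is \emph{static} if all the $C_t$ are equal; in a \emph{dynamic} environment they are unrestricted. The pairs $(\omega_t,s_t)\sim C_t$ are independent across periods. A prior-ignorant algorithm chooses $r_t$ as a measurable function of the profile $F_t\in[0,1]^n$ and the history $(F_\tau,\omega_\tau)_{\tau<t}$. A prior-aware algorithm may also use $\mu_1,\dots,\mu_t$. As the loss is convex, randomization is of no use.

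\begin{definition}
The \emph{regret} of an algorithm in an environment is
\[
R_T=\E\sum_{t=1}^T\big(l(r_t,\omega_t)-l(r_t^*,\omega_t)\big).
\]
The \emph{minimax regret} of a class of environments is the infimum over algorithms of the supremum of $R_T$ over the class.
\end{definition}

Given $s_t$ and the past, $r_t$ is determined and $\omega_t$ is Bernoulli with mean $r_t^*$. The $t$-th term of $R_T$ is therefore an expected Kullback--Leibler divergence, and Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
R_T\ge 2\sum_{t=1}^T\E(r_t-r_t^*)^2 .
\end{equation}
The constant forecast $\frac12$ always has $R_T\le T\ln2$.

\begin{definition}
The matrix $A$ is \emph{spanning} if $A^\top h=\one_m$ for some $h\in\R^n$. It is \emph{affinely spanning} if such an $h$ can be chosen with $h\cdot\one_n=1$.
\end{definition}

We write $\tilde w=\ln\frac{w}{1-w}$ for log-odds and $\phi(x)=(1+e^{-x})^{-1}$ for the inverse map. Below, $c$ is a positive absolute constant and $c_A$ is a positive constant that depends only on $A$.

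\section{Results}

\subsection{Static Environment}

The three rows of Table~\ref{tb:fixed} all occur with three signals.

\begin{example}
Two experts see $\{s_1,s_2\}$ and $\{s_2,s_3\}$. This is the example of \citet{BG} in which learning fails, and its matrix is not spanning. If we add an expert who sees only $s_2$, then $\LBay=\Lf_1+\Lf_2-\Lf_3$. The matrix becomes affinely spanning, and the prior plays no role. If the added expert sees only $s_3$, then $\LBay=\Lf_1+\Lf_3-\LPri$. The matrix is now spanning but not affinely spanning, and a prior-ignorant aggregator has a real parameter to estimate.
\end{example}

The aggregator thus has two things to learn, the matrix and the prior. Each has a cost.

\begin{proposition}\label{pro:stat}
Let $n\ge3$ and $T\ge1$.
\begin{enumerate}
\item[(i)] Every algorithm has $R_T\ge c\min\{n\ln(1+T/n),n^2\}$ in some static environment with $n$ experts, an injective matrix and prior $\frac12$.
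\item[(ii)] Let $A$ be spanning but not affinely spanning. Every prior-ignorant algorithm has $R_T\ge c_A\ln(1+T)$ in some static environment with matrix $A$. For some injective $A$ with $n$ rows, one can take $c_A=c$.
\end{enumerate}
Part (ii) holds for $n=2$ as well.
\end{proposition}

Our main theorem shows that there is no further cost.

\begin{theorem}\label{th:stat}
There is a prior-ignorant algorithm, depending only on $n$, such that in every static environment whose matrix is spanning and has rank $d$, and for every $T$,
\[
R_T\le \ln2+\min\Big\{\tfrac92(d+1)\ln\Big(1+\frac{T}{d+1}\Big),\ \ n^2\ln2+9\ln(1+T)\Big\}.
\]
For all $n\ge3$ and $T\ge1$, the minimax regret over static environments with $n$ experts and a spanning matrix is
\begin{align*}
&\Theta\big(\min\{n\ln(1+T/n),\ n^2+\ln T\}\big)&&\text{for a prior-ignorant aggregator,}\\
&\Theta\big(\min\{n\ln(1+T/n),\ n^2\}\big)&&\text{for a prior-aware aggregator.}
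\end{align*}
The implied constants are absolute, and the same rates hold over injective matrices.
\end{theorem}

\begin{remark}\label{rem:stat}
The columns of $A$ have norm at most $\sqrt n$, so $\sigma\le\sqrt n$. Hence $n\ln(1+T/n)$ never exceeds $n\sigma^{-1}\sqrt T$ or, for $n\ge3$, $n\ln(nT/\sigma)$. The gain over the latter bound reaches a factor of order $n$ in two regimes. First, the matrices of Section~\ref{sec:hard} have $\sigma\le2^{1-\lfloor n/3\rfloor}$. For them $n\ln(nT/\sigma)$ is at least of order $n^2$ at every horizon, while Theorem~\ref{th:stat} gives average regret $\varepsilon\le\frac12$ after $O(\frac n\varepsilon\ln\frac1\varepsilon)$ periods. Second, for every matrix, the coefficient of $\ln T$ as $T\to\infty$ drops from order $n$ to an absolute constant.
\end{remark}

\subsection{Dynamic Environment}

When the distributions may change, a regret of order $n^2$ can be forced within $n^2$ periods. In addition, ignorance of the prior prevents learning whenever the matrix is not affinely spanning. \citet{BG} showed this for the identity matrix.

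\begin{proposition}\label{pro:dyn}
Let $T\ge1$.
\begin{enumerate}
\item[(i)] For $n\ge3$, every algorithm has $R_T\ge c\min\{T,n^2\}$ in some dynamic environment with $n$ experts, an injective matrix and all priors equal to $\frac12$.
\item[(ii)] Let $A$ be spanning but not affinely spanning. Every prior-ignorant algorithm has $R_T\ge c_AT$ in some dynamic environment with matrix $A$. For each $n\ge2$ and some injective $A$ with $n$ rows, one can take $c_A=c$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{th:dyn}
There is a prior-aware algorithm, depending only on $n$, such that in every dynamic environment with a spanning matrix, almost surely and for every $T$,
\[
\sum_{t=1}^T\big(l(r_t,\omega_t)-l(r_t^*,\omega_t)\big)\le n^2\ln2 .
\]
There is a prior-ignorant algorithm with the same guarantee for affinely spanning matrices. For all $n\ge3$ and $T\ge1$, the prior-aware minimax regret over dynamic environments with $n$ experts and a spanning (or injective) matrix is $\Theta(\min\{T,n^2\})$.
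\end{theorem}

\begin{remark}\label{rem:dyn}
The lower bound is a worst case over matrices. For well-conditioned matrices and horizons subexponential in $n$, the bound $n\log(nT/\sigma)$ is smaller than $n^2$. By Lemma~\ref{lem:mix} below, a single algorithm achieves the smaller of the two. We do not determine the minimax regret as a function of $\sigma$.
\end{remark}

\section{Proofs}

The upper bounds come first, beginning with the shorter dynamic one. The two propositions, whose proofs do not use the theorems, come last. Table~\ref{tb:notation} collects the recurring symbols.

\begin{table}[ht]
\centering
\caption{Notation used in the proofs.}\label{tb:notation}
\medskip
\begin{tabular}{cl}
\toprule
$y\in\R^m$ & Log-likelihood ratios of the signals.\\
$\Lf,\ \LPri,\ \LBay$ & Log-odds of the forecasts, the prior and the optimal forecast.\\
$H\subset\R^n$ & The finite list of candidate coefficient vectors.\\
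$W_t(S)$ & Averaged maximal likelihood with the periods in $S$ pinned.\\
$Z_t,\ N_t$ & The potential, and its part in which period $t$ is pinned.\\
$A_b$ & The hard matrix that encodes $b\in\{0,1\}^{k\times k}$.\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The problem in the log-likelihood space}\label{sec:ll}

Let $y_j\in[-\infty,\infty]$ be the log-likelihood ratio of $s_j$, for state $1$ against state $0$. Almost surely, $y_j=+\infty$ occurs only in state $1$ and $y_j=-\infty$ only in state $0$. Call a period \emph{revealing} if some $y_j$ is infinite. In all other periods Bayes' rule gives, as in \citet{BG},
\begin{equation}\label{eq:linear}
\Lf=Ay+\LPri\one_n,\qquad \LBay=\one_m\cdot y+\LPri .
\end{equation}
Consequently, if $A^\top h=\one_m$, then
\begin{equation}\label{eq:opt}
\LBay=h\cdot\Lf+(1-h\cdot\one_n)\LPri .
\end{equation}

A spanning matrix has no zero column. So a period is revealing exactly when some expert announces $0$ or $1$, and that announcement equals the state almost surely. In such a period our algorithms repeat the announcement and drop the period from their history. Both they and the benchmark lose nothing. In a static environment the remaining periods are i.i.d.\ conditional on the set of revealing periods. Our upper bounds use only this property and \eqref{eq:linear}, and they are nondecreasing in $T$. In proving them we may therefore assume that no period is revealing.

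\subsection{Proof of Theorem~\ref{th:dyn}}

The first lemma is the usual mixture bound \citep[Chapter~9]{CBL}.

\begin{lemma}\label{lem:mix}
Given $K$ algorithms with forecasts in $(0,1)$, there is an algorithm whose total loss, on every sequence and at every horizon, exceeds the total loss of each of them by at most $\ln K$.
\end{lemma}

\begin{proof}
Let $P_t^a$ be the exponential of minus the total loss of algorithm $a$ in the first $t$ periods, and let $r_t^a$ be its forecast. Forecast $r_t=\sum_aP_{t-1}^ar_t^a/\sum_aP_{t-1}^a$. The loss in period $t$ is $\ln(\sum_aP^a_{t-1}/\sum_aP_t^a)$, so the total loss is $\ln K-\ln\sum_aP_T^a$.
\end{proof}

\begin{lemma}\label{lem:list}
There is a set $H\subset\R^n$ with $|H|\le2^{n^2}$ such that every spanning matrix $A$ with $n$ rows satisfies $A^\top h=\one_m$ for some $h\in H$. If $A$ is affinely spanning, this $h$ can be chosen with $h\cdot\one_n=1$.
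\end{lemma}

\begin{proof}
For each spanning $B\in\{0,1\}^{n\times n}$, put in $H$ one solution $h_B$ of $B^\top h_B=\one_n$, with coordinate sum $1$ if possible. Suppose that $A^\top h=\one_m$. Choose columns of $A$ that form a basis of its column space, and repeat one of them as needed to obtain an $n\times n$ matrix $B$. Then $B^\top h=\one_n$. Hence $B$ is spanning, and it is affinely spanning if $A$ is. The vector $h_B-h$ is orthogonal to the columns of $B$, and therefore to those of $A$. So $A^\top h_B=\one_m$.
\end{proof}

For each $h\in H$, consider the algorithm that forecasts $\phi(h\cdot\Lf_t+(1-h\cdot\one_n)\LPri_t)$. By \eqref{eq:opt} and Lemma~\ref{lem:list}, one of these forecasts $r_t^*$ in every period. Lemma~\ref{lem:mix} gives the bound $n^2\ln2$. For affinely spanning matrices, the same argument applies to the forecasts $\phi(h\cdot\Lf_t)$, which do not use the prior. The minimax rate follows from this bound, the trivial bound $T\ln2$, and Proposition~\ref{pro:dyn}(i). \qed

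\subsection{Proof of Theorem~\ref{th:stat}}

The theorem rests on the following statement about logistic regression.

\begin{lemma}\label{lem:logistic}
There is an algorithm that maps $(z_\tau,\omega_\tau)_{\tau<t}$ and $z_t$ to a forecast $r_t\in(0,1)$ and has the following property. Let $(z_t,\omega_t)_{t\le T}$ be i.i.d.\ in $\R^D\times\{0,1\}$, and suppose that $z_t$ lies almost surely in a subspace of dimension at most $d$, where $d\ge1$. Then
\[
\E\Big[\sum_{t=1}^Tl(r_t,\omega_t)-\inf_{h\in\R^D}\sum_{t=1}^Tl\big(\phi(h\cdot z_t),\omega_t\big)\Big]\le\frac92\,d\ln\Big(1+\frac Td\Big).
\]
The algorithm does not depend on $T$, on $d$, or on the distribution.
\end{lemma}

\subsubsection{The algorithm}

For $h\in\R^D$ let $\pi_\tau(h)=\phi(h\cdot z_\tau)$. Let $\lambda_\tau(h)$ be the likelihood of period $\tau$, namely $\pi_\tau(h)$ if $\omega_\tau=1$ and $1-\pi_\tau(h)$ if $\omega_\tau=0$. Each $\lambda_\tau$ is log-concave and takes values in $(0,1)$.

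Call $S\subseteq[t]$ \emph{independent} if the family $(z_\tau)_{\tau\in S}$ is linearly independent. For such $S$ and for $p\in(0,1)^S$, the set
\[
K(S,p)=\{h\in\R^D:\ \pi_\tau(h)=p_\tau\text{ for all }\tau\in S\}
\]
is a nonempty affine subspace. Define\footnote{Write $K(S,p)=\{h_0+Pg:g\in\R^D\}$, where $h_0$ is its point of least norm and $P$ is the projection onto the orthogonal complement of $(z_\tau)_{\tau\in S}$. The supremum may be restricted to rational $g$, so it is jointly measurable in $p$ and the data.}
\[
W_t(S)=\int_{(0,1)^S}\ \sup_{h\in K(S,p)}\ \prod_{\tau\in[t]\setminus S}\lambda_\tau(h)\ dp ,
\]
and put $W_t(S)=0$ if $S$ is not independent. For $S=\emptyset$ there is no integral, and $W_t(\emptyset)>0$ is the supremum of the likelihood over $\R^D$. Let
\[
Z_t=\sum_{S\subseteq[t]}W_t(S),\qquad N_t=\sum_{S\subseteq[t-1]}W_t(S\cup\{t\}).
\]
Thus $Z_0=1$, and $N_t$ does not depend on $\omega_t$.

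A superscript $a\in\{0,1\}$ on $W_t$ or $Z_t$ means that the quantity is computed with $a$ in place of $\omega_t$. Both $Z_t^0$ and $Z_t^1$ are known once $z_t$ is seen. The algorithm forecasts
\[
r_t=\frac{Z_t^1}{Z_t^0+Z_t^1}.
\]

\subsubsection{A single period}

\begin{lemma}\label{lem:step}
For every data sequence and every $S\subseteq[t-1]$, each of $W_t^0(S)$, $W_t^1(S)$ and $W_t(S\cup\{t\})$ is at most $W_{t-1}(S)$. Moreover,
\begin{equation}\label{eq:step}
W_t^0(S)+W_t^1(S)\le W_{t-1}(S)+W_t(S\cup\{t\}).
\end{equation}
\end{lemma}

\begin{proof}
If $S$ is not independent, all four quantities are zero. Otherwise fix $p\in(0,1)^S$. We prove the inequalities for the integrands at $p$. Write
\[
K=K(S,p),\qquad \Lambda=\prod_{\tau\in[t-1]\setminus S}\lambda_\tau,\qquad M=\sup_K\Lambda .
\]
The integrands of $W_{t-1}(S)$, $W_t^1(S)$ and $W_t^0(S)$ are $M$, $\sup_K\Lambda\pi_t$ and $\sup_K\Lambda(1-\pi_t)$. The last two are at most $M$.

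If $z_t$ is in the span of $(z_\tau)_{\tau\in S}$, then $\pi_t$ is constant on $K$ and these two suprema add up to $M$. In this case $W_t(S\cup\{t\})=0$, and we are done.

Otherwise $S\cup\{t\}$ is independent. The integrand of $W_t(S\cup\{t\})$ at $p$ is
\[
J=\int_0^1f(q)\,dq,\qquad\text{where } f(q)=\sup\{\Lambda(h):h\in K,\ \pi_t(h)=q\}.
\]
Clearly $J\le M$. Take any $h_0,h_1\in K$, and write $q_a=\pi_t(h_a)$ and $\Lambda_a=\Lambda(h_a)$. To prove \eqref{eq:step} it suffices to show that
\begin{equation}\label{eq:two}
\Lambda_0(1-q_0)+\Lambda_1q_1\le M+J .
\end{equation}
If $q_1\le q_0$, the left side is at most $M(1-q_0+q_1)\le M$.

Suppose that $q_1>q_0$. The segment from $h_0$ to $h_1$ lies in $K$. On it $\pi_t$ takes every value in $[q_0,q_1]$, and $\Lambda\ge\min\{\Lambda_0,\Lambda_1\}$ by log-concavity. Hence $J\ge(q_1-q_0)\min\{\Lambda_0,\Lambda_1\}$. The left side of \eqref{eq:two} is equal to both of
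\[
\Lambda_1(q_1-q_0)+\big[\Lambda_1q_0+\Lambda_0(1-q_0)\big]
\quad\text{and}\quad
\Lambda_0(q_1-q_0)+\big[\Lambda_1q_1+\Lambda_0(1-q_1)\big].
\]
Each bracket is a convex combination of $\Lambda_0$ and $\Lambda_1$, so it is at most $M$. In one of the two expressions the first term is at most $J$. This proves \eqref{eq:two}.
\end{proof}

\subsubsection{Summing over the periods}

\begin{proof}[Proof of Lemma~\ref{lem:logistic}]
We have $Z_t^a=\sum_{S\subseteq[t-1]}W_t^a(S)+N_t$ for $a\in\{0,1\}$. Summing Lemma~\ref{lem:step} over $S$ therefore gives
\begin{equation}\label{eq:three}
N_t\le Z_{t-1},\qquad Z_t\le Z_{t-1}+N_t,\qquad Z_t^0+Z_t^1\le Z_{t-1}+3N_t .
\end{equation}
Put $\rho_t=N_t/Z_{t-1}\in[0,1]$. By the third inequality,
\[
l(r_t,\omega_t)=\ln\frac{Z_t^0+Z_t^1}{Z_t}\le\ln\frac{Z_{t-1}}{Z_t}+\ln(1+3\rho_t).
\]
On $[0,1]$ we have $\ln(1+3\rho)\le3\rho/(1+\rho)$. Indeed, both sides vanish at $0$, and their derivatives are ordered because $(1+\rho)^2\le1+3\rho$. By the first two inequalities in \eqref{eq:three},
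\[
\frac{\rho_t}{1+\rho_t}=\frac{N_t}{Z_{t-1}+N_t}\le\min\Big\{\frac12,\frac{N_t}{Z_t}\Big\}.
\]
Now sum over $t$, and use $Z_0=1$ and $Z_T\ge W_T(\emptyset)$. For every data sequence,
\begin{equation}\label{eq:path}
\sum_{t=1}^Tl(r_t,\omega_t)-\inf_h\sum_{t=1}^Tl\big(\phi(h\cdot z_t),\omega_t\big)\le3\sum_{t=1}^T\min\Big\{\frac12,\frac{N_t}{Z_t}\Big\}.
\end{equation}

For $\tau\le t$ let $N_{t,\tau}$ be the sum of $W_t(S)$ over the sets $S\subseteq[t]$ that contain $\tau$. Exchanging observations $\tau$ and $t$ preserves the law of the data, leaves $Z_t$ unchanged, and turns $N_{t,\tau}$ into $N_t$. Since independent sets have at most $d$ elements,
\[
\E\frac{N_t}{Z_t}=\frac1t\sum_{\tau=1}^t\E\frac{N_{t,\tau}}{Z_t}=\frac1t\,\E\frac{\sum_S|S|\,W_t(S)}{Z_t}\le\frac dt .
\]
Finally, $\min\{\frac12,\frac dt\}\le\frac32\cdot\frac d{t+d}$, as one checks separately for $t\le2d$ and $t\ge2d$. The expectation of the right side of \eqref{eq:path} is thus at most $\frac92d\sum_{t=1}^T\frac1{t+d}\le\frac92d\ln(1+T/d)$.
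\end{proof}

\subsubsection{Application to the forecasts}

Let $A$ be spanning and of rank $d$. By Lemma~\ref{lem:list}, choose $h^*\in H$ with $A^\top h^*=\one_m$. Since the prior is fixed, \eqref{eq:opt} reads $\LBay_t=h^*\cdot\Lf_t+\beta$ for a constant $\beta$. We use Lemma~\ref{lem:logistic} in two ways.

First, run it with $z_t=(\Lf_t,1)=(Ay_t,0)+(\LPri\one_n,1)$. These vectors lie in a subspace of dimension at most $d+1$, and the comparator $(h^*,\beta)$ forecasts $r_t^*$. The regret is at most $\frac92(d+1)\ln(1+\frac T{d+1})$.

Second, run one copy for each $h\in H$, with $z_t=(h\cdot\Lf_t,1)\in\R^2$, and combine the copies by Lemma~\ref{lem:mix}. In the copy for $h^*$, the comparator $(1,\beta)$ forecasts $r_t^*$. The regret is at most $n^2\ln2+9\ln(1+T/2)$.

Combining these two algorithms by Lemma~\ref{lem:mix} proves the displayed bound of the theorem.

For the minimax rates, put $U=n\ln(1+T/n)$. The function $x\mapsto x\ln(1+T/x)$ is increasing and $d\le n$. Hence $U\ge\ln2$ and $(d+1)\ln(1+\frac T{d+1})\le2U$, which gives the prior-ignorant upper bound. A prior-aware aggregator can in addition mix with the algorithm of Theorem~\ref{th:dyn}, and obtains $O(\min\{U,n^2\})$. This is matched by Proposition~\ref{pro:stat}(i). Both parts of Proposition~\ref{pro:stat} apply to a prior-ignorant aggregator, so his minimax regret is at least
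\[
\frac c2\big(\min\{U,n^2\}+\ln(1+T)\big)\ge\frac c2\min\{U,\ n^2+\ln T\}.
\]
This completes the proof of Theorem~\ref{th:stat}. \qed

\subsection{Proof of Proposition~\ref{pro:stat}}

We use two kinds of signals. Each of them equals its own log-likelihood ratio.
\begin{itemize}
\item A \emph{Gaussian signal of strength $\alpha>0$} is, given $\omega$, normal with mean $(\omega-\frac12)\alpha$ and variance $\alpha$.
\item A \emph{$(q,\delta)$-signal}, where $q\in[0,1]$ and $\delta>0$, takes, given $\omega$, the values $0$, $(2\omega-1)\delta$ and $-(2\omega-1)\delta$ with probabilities $1-q$, $q\phi(\delta)$ and $q\phi(-\delta)$.
\end{itemize}
All the lower bounds go through the following two-point estimate, which is proved in Appendix~\ref{ap:two}.

\begin{lemma}\label{lem:two}
There is an absolute constant $c_0>0$ with the following property. Let $Q,Q'$ be probability measures on one space, with $\KL(Q\|Q')\le2$. Let $L,L'$ be measurable functions with $\E_QL^2\le6$ and $0<\eta\le|L-L'|\le1$. Then every measurable function $r$ satisfies
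\[
\E_Q\big(r-\phi(L)\big)^2+\E_{Q'}\big(r-\phi(L')\big)^2\ge c_0\eta^2 .
\]
\end{lemma}

\subsubsection{A family of hard matrices}\label{sec:hard}

Let $k=\lfloor n/3\rfloor$, so that $k\ge n/5$. There are $3k$ signals: $u_j$ for $j\in[k]$, and $v_{\ell,a}$ for $\ell\in[k]$ and $a\in\{1,2\}$. For $b\in\{0,1\}^{k\times k}$ define the matrix $A_b$ as follows.
\begin{itemize}
\item For each $j\in[k]$, one expert sees only $u_j$.
\item For each pair $(\ell,a)$, one expert sees $v_{\ell,a}$, both $v_{\ell+1,1}$ and $v_{\ell+1,2}$ if $\ell<k$, and every $u_j$ with $b_{\ell j}=1$.
\item The other $n-3k$ experts see only $u_1$.
\end{itemize}
The first $3k$ rows form a block matrix $\left(\begin{smallmatrix}I&0\\B_b&G\end{smallmatrix}\right)$, where $G$ is triangular with unit diagonal and does not depend on $b$. So $A_b$ is injective.

For $i\in[k]$, define $g_i\in\R^{2k}$ by $g_i(\ell,a)=(-2)^{i-\ell}$ if $\ell\le i$ and $g_i(\ell,a)=0$ otherwise. Then $Gg_i$ equals $1$ at $(i,1)$ and $(i,2)$, and $0$ elsewhere. (Applying $A_b$ to $(0,g_k)$ gives the bound $\sigma\le2^{1-k}$ quoted in Remark~\ref{rem:stat}.) The coordinate sum of $g_i$ is $w_i=\frac23(1-(-2)^i)$, and
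\begin{equation}\label{eq:w}
2^{i-1}\le|w_i|\le2^i .
\end{equation}

In every period the prior is $\frac12$, and $v_{\ell,a}$ is Gaussian of strength $2^{-\ell}$. In period $t$, the signal $u_j$ is a $(q_{t,j},\delta_t)$-signal. These parameters are chosen later and do not depend on $b$. Put
\[
x=v+\sum_{i,j}b_{ij}u_jg_i .
\]
Then $Gx=B_bu+Gv$. By \eqref{eq:linear}, the forecast profile is a function of $(u,x)$, and this function is the same for all $b$. So $r_t$ is a function, not depending on $b$, of the \emph{record} $(u_\tau,x_\tau,\omega_\tau)_{\tau\le t}$. The optimal log-odds are $\one\cdot u+\one\cdot v$, that is,
\begin{equation}\label{eq:Lb}
L_b(u,x)=\one_k\cdot u+\one_{2k}\cdot x-\sum_{i,j}b_{ij}w_iu_j .
\end{equation}

Let $E_{t,j}$ be the event that $u_{t,j}$ is the only nonzero coordinate of $u_t$. Its probability does not depend on $b$. Write $\bar\E$ for the expectation when $b$ is drawn uniformly before the first period.

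\begin{lemma}\label{lem:bit}
Let $i,j\in[k]$, and suppose that $E_{t,j}$ has positive probability. If $2^i\delta_t\le1$ and $4^i\sum_{\tau<t}q_{\tau,j}\delta_\tau^2\le1$, then every algorithm satisfies
\[
\bar\E\big[(r_t-r_t^*)^2\mid E_{t,j}\big]\ge\frac{c_0}8\,4^i\delta_t^2 .
\]
\end{lemma}

\begin{proof}
Let $b$ and $b'$ differ only in entry $(i,j)$. Let $Q$ and $Q'$ be the corresponding laws of the record, conditional on $E_{t,j}$. The sequence $(u_\tau,\omega_\tau)_{\tau\le t}$ has the same law under both. Given this sequence, the $x_\tau$ are independent Gaussian vectors with the same covariance under both laws, and the two means of $x_\tau$ differ by $\pm u_{\tau,j}g_i$. Period $\tau$ therefore contributes a conditional divergence of
\[
\frac{u_{\tau,j}^2}{2}\sum_{\ell\le i}2\cdot4^{i-\ell}\,2^{\ell}\le4^iu_{\tau,j}^2 .
\]
By the chain rule, $\KL(Q\|Q')\le4^i\sum_{\tau<t}q_{\tau,j}\delta_\tau^2+4^i\delta_t^2\le2$.

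Let $L=L_b(u_t,x_t)$ and $L'=L_{b'}(u_t,x_t)$. On $E_{t,j}$, equations \eqref{eq:w} and \eqref{eq:Lb} give $|L-L'|=|w_i|\delta_t\in[2^{i-1}\delta_t,1]$. Under $Q$ we have $L=u_{t,j}+\one\cdot v_t$. Given $(u_t,\omega_t)$, this is normal with variance at most $2$ and mean at most $\delta_t+1\le2$ in absolute value. So $\E_QL^2\le6$.

Apply Lemma~\ref{lem:two} with $\eta=2^{i-1}\delta_t$. The conditional errors under $b$ and $b'$ have average at least $c_0\eta^2/2$. The pairs $\{b,b'\}$ partition $\{0,1\}^{k\times k}$, and the lemma follows.
\end{proof}

\subsubsection{The cost of an unknown matrix}

We prove part (i). Take $q_{t,j}=1/k$ and $\delta_t=2^{-k}$ for all $t$ and $j$, so that each $b$ defines a static environment. The events $E_{t,1},\dots,E_{t,k}$ are disjoint, and their total probability is $(1-1/k)^{k-1}\ge1/e$. (It is $1$ when $k=1$.)

Let $T'=\min\{T,k4^{k-1}\}$ and fix $t\le T'$. The number $\alpha_t=\min\{1,k/t\}$ lies in $[4^{1-k},1]$. Let $i$ be the largest element of $[k]$ with $4^{i-k}\le\alpha_t$. Then $4^{i-k}\ge\alpha_t/4$. The hypotheses of Lemma~\ref{lem:bit} hold for every $j$, since $2^{i-k}\le1$ and $4^{i-k}(t-1)/k\le1$. Hence
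\[
\bar\E(r_t-r_t^*)^2\ge\frac{c_0}{32e}\,\alpha_t\ge\frac{c_0}{32e}\cdot\frac{k}{k+t-1}.
\]
By \eqref{eq:pinsker}, the regret averaged over $b$ is at least
\[
\frac{c_0}{16e}\,k\ln\Big(1+\frac{T'}k\Big)\ge\frac{c_0}{16e}\min\Big\{k\ln\Big(1+\frac Tk\Big),\ k^2\ln2\Big\},
\]
where we used $1+4^{k-1}\ge2^k$. Some $b$ attains at least the average. As $n/5\le k\le n$, part (i) follows.

\subsubsection{The cost of an unknown prior}\label{sec:prior}

We prove part (ii). The system $A^\top h=\one_m$, $\one_n\cdot h=1$ has no solution. By linear duality there are $\xi\in\R^m$ and $\zeta\in\R$ with $A\xi=\zeta\one_n$ and $\one_m\cdot\xi\ne\zeta$. Since $A$ is spanning, $A\xi=0$ would force $\one_m\cdot\xi=0$. So $\zeta\ne0$, and we rescale to $\zeta=1$. Put
\[
\kappa=1-\one_m\cdot\xi\ne0,\qquad\gamma=\big(1+\kappa^2+m\|\xi\|^2\big)^{-1/2}.
\]
Note that $\gamma\le1$ and $|\kappa|\gamma\le1$.

For $\theta\in[-1,1]$, let $C^\theta$ be the information structure with prior $\phi(\theta)$ and $m$ Gaussian signals of strength $1/m$. Put $x=y+\theta\xi$. By \eqref{eq:linear},
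\[
\Lf=Ax,\qquad\LBay=L_\theta(x):=\one_m\cdot x+\kappa\theta .
\]
A prior-ignorant forecast $r_t$ is thus a function, not depending on $\theta$, of $(x_\tau,\omega_\tau)_{\tau\le t}$.

Under $C^\theta$ and given $\omega$, the variable $L_\theta=\one_m\cdot y+\theta$ has variance $1$ and mean at most $\frac32$ in absolute value. So $\E L_\theta^2\le6$. The divergence between the laws of $(x,\omega)$ under $C^\theta$ and $C^{\theta+\Delta}$ is at most
\begin{equation}\label{eq:klprior}
\frac{\Delta^2}8+\frac{m\|\xi\|^2\Delta^2}2\le\frac{\Delta^2}{\gamma^2}.
\end{equation}
Here the first term comes from the state, using $\phi'\le\frac14$, and the second from the shift of the Gaussian mean.

Let $e_t(\theta)$ be the value of $\E(r_t-r_t^*)^2$ in the static environment $(A,C^\theta)$. Take $\Delta=\gamma/\sqrt t$ and $\theta\in[-1,0]$. By \eqref{eq:klprior}, the laws of $t$ periods under $\theta$ and $\theta+\Delta$ have divergence at most $1$. Lemma~\ref{lem:two} with $\eta=|\kappa|\Delta$ gives
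\[
e_t(\theta)+e_t(\theta+\Delta)\ge c_0\kappa^2\gamma^2/t .
\]
Integrating over $\theta\in[-1,0]$ yields $\int_{-1}^1e_t\ge c_0\kappa^2\gamma^2/(2t)$. By \eqref{eq:pinsker}, the regret averaged over a uniform $\theta\in[-1,1]$ is at least $\frac12c_0\kappa^2\gamma^2\ln(1+T)$.

For the last claim of part (ii), take $m=2$. Let the first expert see only $s_1$, and let all the others see only $s_2$. This matrix is injective, and every solution of $A^\top h=\one_2$ has coordinate sum $2$. With $\xi=(1,1)$ we get $\kappa^2\gamma^2=\frac16$ for every $n\ge2$. \qed

\subsection{Proof of Proposition~\ref{pro:dyn}}

For part (i), use the matrices $A_b$ of Section~\ref{sec:hard}. Label the first $k^2$ periods by the pairs $(i,j)\in[k]^2$, in nonincreasing order of $i$. In the period $t$ labelled $(i,j)$, take $\delta_t=2^{-i}$, $q_{t,j}=1$, and $q_{t,j'}=0$ for $j'\ne j$. The parameters of later periods are arbitrary. Then $E_{t,j}$ has probability one, $2^i\delta_t=1$, and
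\[
4^i\sum_{\tau<t}q_{\tau,j}\delta_\tau^2=\sum_{i'=i+1}^k4^{i-i'}\le\frac13 .
\]
By Lemma~\ref{lem:bit} and \eqref{eq:pinsker}, the regret averaged over $b$ is at least $\frac{c_0}4\min\{T,k^2\}$. Since $k\ge n/5$, part (i) follows.

For part (ii), use the structures of Section~\ref{sec:prior}, with $C_t=C^{\theta_t}$ and $(\theta_1,\dots,\theta_T)$ uniform on $\{0,\gamma\}^T$. Fix $t$, and pair the sequences that differ only in coordinate $t$. By \eqref{eq:klprior}, the two laws of $(x_\tau,\omega_\tau)_{\tau\le t}$ in a pair have divergence at most $1$. Lemma~\ref{lem:two} with $\eta=|\kappa|\gamma$ shows that $\E(r_t-r_t^*)^2$ has average at least $\frac12c_0\kappa^2\gamma^2$. By \eqref{eq:pinsker}, some sequence has $R_T\ge c_0\kappa^2\gamma^2T$. The matrix at the end of Section~\ref{sec:prior} again gives an absolute constant. \qed

\begin{thebibliography}{99}

\bibitem[Alon and Vu(1997)]{AV}
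N.~Alon and V.~H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{Journal of Combinatorial Theory, Series A}, 79:133--160, 1997.

\bibitem[Arieli et~al.(2018)]{ABS}
I.~Arieli, Y.~Babichenko, and R.~Smorodinsky. Robust forecast aggregation. \emph{Proceedings of the National Academy of Sciences}, 115, 2018. arXiv:1710.02838.

\bibitem[Babichenko and Garber(2018)]{BG}
Y.~Babichenko and D.~Garber. Learning of optimal forecast aggregation in partial evidence environments. arXiv:1802.07107, 2018. Journal version: \emph{Mathematics of Operations Research}, 46:628--641, 2021.

\bibitem[Bordley(1982)]{Bordley}
R.~F. Bordley. A multiplicative formula for aggregating probability assessments. \emph{Management Science}, 28:1137--1148, 1982.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{CBL}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

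\bibitem[Chen et~al.(2026)]{CPT}
Z.~Chen, C.~Peng, and W.~Tang. Prior-agnostic robust forecast aggregation. arXiv:2604.24517, 2026.

\bibitem[Di~Gennaro et~al.(2026)]{DCZ}
F.~Di~Gennaro, S.~Chakraborty, and N.~Zhivotovskiy. Efficient logistic regression with mixture of sigmoids. arXiv:2604.02920, 2026.

\bibitem[Foster et~al.(2018)]{FKLMS}
D.~J. Foster, S.~Kale, H.~Luo, M.~Mohri, and K.~Sridharan. Logistic regression: the importance of being improper. In \emph{COLT}, 2018. arXiv:1803.09349.

\bibitem[Kakade and Ng(2004)]{KN}
S.~M. Kakade and A.~Y. Ng. Online bounds for Bayesian algorithms. In \emph{NIPS}, 2004.

\bibitem[Lin and Chen(2023)]{LC}
T.~Lin and Y.~Chen. Sample complexity of forecast aggregation. In \emph{NeurIPS}, 2023. arXiv:2207.13126.

\bibitem[Neyman and Roughgarden(2023)]{NR}
E.~Neyman and T.~Roughgarden. No-regret learning with unbounded losses: the case of logarithmic pooling. In \emph{NeurIPS}, 2023.

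\bibitem[Qian et~al.(2024)]{QRZ}
J.~Qian, A.~Rakhlin, and N.~Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621, 2024.

\bibitem[Satop\"a\"a et~al.(2016)]{SPU}
V.~A. Satop\"a\"a, R.~Pemantle, and L.~H. Ungar. Modeling probability forecasts via information diversity. \emph{Journal of the American Statistical Association}, 111:1623--1633, 2016.

\bibitem[Tsybakov(2009)]{Tsy}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Wu et~al.(2022)]{WHGS}
C.~Wu, M.~Heidari, A.~Grama, and W.~Szpankowski. Expected worst case regret via stochastic sequential covering. arXiv:2209.04417, 2022.

\bibitem[Wu and Szpankowski(2026)]{WS}
C.~Wu and W.~Szpankowski. Tight stochastic sequential covers for general VC classes with unknown i.i.d.\ features. arXiv:2611.00788, 2026.

\end{thebibliography}

\appendix

\section{Proof of the Two-Point Lemma}\label{ap:two}

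\begin{proof}[Proof of Lemma~\ref{lem:two}]
Let $\nu$ be the measure whose density with respect to $Q+Q'$ is the smaller of the densities of $Q$ and $Q'$. The Bretagnolle--Huber inequality \citep[Lemma~2.6]{Tsy} states that the total mass of $\nu$ is at least $\frac12\exp(-\KL(Q\|Q'))$, which here is at least $\frac12e^{-2}$. By Markov's inequality, $\nu(|L|>14)\le Q(|L|>14)\le6/196$. Therefore
\[
\nu(|L|\le14)\ge\frac{e^{-2}}2-\frac6{196}>\frac1{35}.
\]
On the set $\{|L|\le14\}$, both $L$ and $L'$ lie in $[-15,15]$, so $|\phi(L)-\phi(L')|\ge\phi'(15)\eta$. On that set, whatever the value of $r$,
\[
\big(r-\phi(L)\big)^2+\big(r-\phi(L')\big)^2\ge\tfrac12\phi'(15)^2\eta^2 .
\]
Integrate with respect to $\nu$, and use $\nu\le Q$ for the first term and $\nu\le Q'$ for the second. This proves the lemma with $c_0=\phi'(15)^2/70$.
\end{proof}

\end{document}
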